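\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{mathrsfs}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\low}{\mathrm{low}}
\newcommand{\clip}{\mathrm{clip}}

\begin{document}

\title{Truth-Functional Rules of Polynomial Size Approximate the Optimal Interval Bounds on Truth and Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unified answer set programs propagate sub-intervals of $[0,1]$ through the product t-norm and its dual, one connective at a time. Such propagation ignores the dependence between subformulas. It is shown that recursion can make up for this loss. For every fuzzy formula there is a program without negation-as-failure, of size polynomial in the formula and in $k$, that returns the minimum of the formula over arbitrary input intervals with error at most $2^{-k}$. The same holds for the tight lower bound of Nilsson's probabilistic logic on consistent inputs, and for every monotone Boolean function in coNP. Upper bounds are returned in a second atom. On an explicit family of instances, size $2^{n^{\Omega(1)}}$ is unconditionally necessary if recursion is forbidden, or if the product t-norm and its dual are replaced by the G\"odel pair or by the {\L}ukasiewicz pair. The gain is in size only: on the same instances every accurate program of polynomial size needs $2^{n^{\Omega(1)}}$ iterations.
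\end{abstract}

\section{Introduction:}

Answer set programming \cite{GL} describes a problem by rules and reads its solutions from distinguished models of those rules. Fuzzy answer set programming \cite{VDV,BSVD} extends it to graded truth. The Unified Answer Set Programming (UnASP) of Paul, Ray and Saha \cite{PRS} goes one step further and gives each atom an interval. The position of the interval expresses vagueness and its width expresses uncertainty. The interval may be read as a range of membership degrees or as a range of probabilities. Rule bodies are evaluated with the product t-norm, and rules with a common head are combined with the probabilistic sum.

There is a standard objection to every calculus of this kind. The interval of a compound expression is computed from the intervals of its parts, so the calculus cannot notice that two parts concern the same unknown quantity. In interval analysis this is called the dependency problem \cite{Moore}. In uncertain reasoning it is the argument that belief and ignorance are not truth-functional \cite{DP,Dubois}. The optimal probability bounds are given by a global linear program \cite{Hailperin,Nilsson}. Local rules for probability intervals recover them in special cases \cite{FH}, but the rule systems that have been studied are incomplete in general \cite{Luk}. The same loss appears in current work on imprecise probabilistic programs \cite{LS}.

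One may try to repair the loss by rewriting the formula, using auxiliary atoms. For feed-forward networks, Baader et al.\ \cite{BMV} and Wang et al.\ \cite{WAPJ} showed that interval propagation can be made arbitrarily accurate, by constructions whose size is exponential in the number of inputs. In the three-valued case exponential size is unavoidable \cite{IKLLMS}. Unit propagation, which is recursive, is also no stronger than monotone circuits \cite{BKNW}. For recursive propagation over numbers, hardness results are known: the fixed point of integer bound propagation is NP-hard to compute \cite{BKNV}, and so is the least fixed point of a monotone map given by a Boolean circuit \cite{EPRY}.

However, hardness does not say what a calculus can express. The question here is whether one small program, fixed before the input intervals are known, can return the optimal bound for all of them. We answer it for \emph{plain} UnASP programs, which have neither negation-as-failure nor negated heads. The results are the following.

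$\bullet$ If a Boolean circuit lists the possible scenarios, then a plain program of polynomial size minimizes over the scenarios that fit the input intervals, up to a tolerance $2^{-k}$ in the intervals and in the value (Theorem 1).

$\bullet$ Consequently, plain programs of polynomial size compute, with error $2^{-k}$, each endpoint of the range of a fuzzy formula (Theorem 2), each of the two tight probability bounds for consistent inputs (Theorem 3), and every monotone function in coNP (Theorem 4). One finite program with variables serves for all instances of probabilistic entailment (Theorem 6).

$\bullet$ Both recursion and the choice of t-norm matter. Size $2^{n^{\Omega(1)}}$ is needed without recursion, and also with recursion if the t-norm and its dual are those of G\"odel or those of {\L}ukasiewicz (Theorem 5). Among the three basic t-norms, only the one adopted in \cite{PRS} has the above power.

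$\bullet$ The cost moves from size to time. On the same instances, an accurate program of polynomial size needs $2^{n^{\Omega(1)}}$ iterations (Theorem 5).

Several ingredients have earlier sources. Letting a least fixed point run through all candidates is the idea of \cite[Proposition 2.1]{EPRY}. Guessing a point that dominates the input is the usual way to make nondeterminism monotone \cite{GS}. Hiding a non-monotone computation in a monotone one is in the spirit of Smale's construction \cite{Smale} and of the theory of slice functions \cite{Berk,Rosen}. Square roots were obtained from branching processes in \cite{EY}, and digit extraction by piecewise linear circuits is standard \cite{BMM}. The lower bounds rest on a theorem of Pudl\'ak \cite{Pudlak}. Their non-recursive case is a direct use of it, parallel to \cite{IKLLMS}.

Section 2 fixes the connectives and the optimal bounds. Section 3 gives the syntax and semantics. Section 4 contains the construction and its consequences, and Section 5 the lower bounds. Section 6 applies the construction to obtain a fixed rule base for probabilistic reasoning. The proofs are collected in the Appendix.

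\section{Intervals and the dependency problem}

\subsection{Logical Operators}

Let $\mathscr{T}$ be the set of closed sub-intervals of $[0,1]$. For numbers $x,y\in[0,1]$ put
\[
x\wedge y=xy,\qquad x\vee y=x+y-xy,\qquad \neg x=1-x .
\]
On $\mathscr{T}$ the operations $\wedge$ and $\vee$ act on each endpoint separately, and $\neg[l,u]=[1-u,1-l]$.

For comparison, $\wedge$ will sometimes be another continuous t-norm $T$, and $\vee$ its dual $1-T(1-x,1-y)$. The G\"odel pair is $\min,\max$. The {\L}ukasiewicz pair is
\[
x\odot y=\max(0,x+y-1),\qquad x\oplus y=\min(1,x+y).
\]
The product is meant unless another t-norm is named. We write $\clip(s)=\min(1,\max(0,s))$.

\subsection{Optimal bounds}

\textbf{Definition 1:} A \emph{box} is a product $X=X_1\times\dots\times X_d$ of intervals $X_i=[l_i,u_i]\in\mathscr{T}$. For $\delta\ge0$, $X^\delta$ is the product of the intervals $[l_i-\delta,u_i+\delta]$.

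When the intervals hold unknown membership degrees, the optimal bounds for a continuous $f:[0,1]^d\to[0,1]$ are $\min_Xf$ and $\max_Xf$. When they hold unknown probabilities, the optimal bounds are as follows.

\textbf{Definition 2:} Let $\psi_1,\dots,\psi_d,\chi$ be propositional formulas. A box $X$ is \emph{consistent} if some probability distribution on truth assignments has $\Pr(\psi_i)\in X_i$ for all $i$. The \emph{lower probability} $L_\chi(X)$ is the minimum of $\Pr(\chi)$ over these distributions. The upper probability is $1-L_{\neg\chi}(X)$.

\textbf{Example 1:} If $x$ has the interval $[0,1]$, then $x\wedge\neg x$ evaluates to $[0,1]$. The range of $x(1-x)$ is $[0,1/4]$, and the probability of a contradiction is $0$. Direct evaluation is therefore far from optimal under both readings.

\section{Syntax and Declarative Semantics}

\subsection{Plain programs}

\textbf{Definition 3:} A \emph{plain program} $P$ is a finite set of rules
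\[
a\stackrel{\omega}{\leftarrow}b_1,\dots,b_m ,
\]
where $a$ is an atom, $\omega\in\mathscr{T}$ is the weight, and each $b_i$ is an atom, a classically negated atom or an element of $\mathscr{T}$. The weight $[1,1]$ is not written. The program has \emph{input atoms} $x_1,\dots,x_d$, which head no rule, and an \emph{output atom} $q$. Its size $|P|$ is the number of occurrences of atoms and intervals in it. It is \emph{recursive} if its dependency graph has a cycle.

Programs are ground except in Section 6. To run $P$ on a box $X$, the facts $x_i\leftarrow X_i$ are added.

The semantics is that of \cite{PRS}, restricted to such programs. An interpretation gives each atom an interval, and gives $\neg a$ the negation of the interval of $a$. It is a \emph{supported model} if the interval of every atom $a$ equals the disjunction of the values $\omega\wedge b_1\wedge\dots\wedge b_m$ of the rules with head $a$. An atom without rules gets $[0,1]$. An \emph{answer set} is a supported model such that no other supported model is at least as wide at every atom.

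The evaluation procedure of \cite{PRS} chooses a set of atoms that meets every cycle, called an assumption set, and starts these atoms at $[0,1]$. One \emph{iteration} evaluates all the rules once from the current values of the chosen atoms.

\subsection{Positive systems}

\textbf{Definition 4:} A \emph{positive system} is a system of equations $z=F(z,x)$ with variables $z\in[0,1]^N$ and inputs $x\in[0,1]^n$. Each $F_i$ is built from variables, inputs and constants in $[0,1]$ by $\wedge$ and $\vee$.

By the Knaster--Tarski theorem such a system has a least solution. This solution is nondecreasing in $x$, and lies below every $z$ with $F(z,x)\le z$. For a box $X$ write
\[
\bar x=(l_1,\dots,l_d,1-u_1,\dots,1-u_d).
\]

\textbf{Lemma 1}

(i) For every continuous t-norm, a plain program $P$ has exactly one answer set on each box $X$. The lower endpoints of the atoms, together with one minus their upper endpoints, form the least solution of a positive system with $O(|P|)$ operations and with inputs $\bar x$.

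(ii) For the product t-norm, a positive system with dyadic constants and inputs $\bar x$ can be turned into a plain program in polynomial time. A variable with least value $z^*$ becomes an atom with the interval $[z^*,1]$. All weights are $[1,1]$, and the only constants are $[0,1]$, $[1/2,1]$ and $[1,1]$.

\textbf{Proof:} See the Appendix.

The existence and uniqueness in (i) correspond to Theorem 4 of \cite{PRS}. We say that $P$ \emph{returns} $\alpha$ on $X$ if the output atom has lower endpoint $\alpha$ in the answer set. In the programs of Section 4 the upper endpoint of this atom is $1$.

\section{Approximating the optimal bounds by recursion:}

\subsection{The representation theorem}

\textbf{Definition 5:} A \emph{scenario circuit} is a Boolean circuit $C$ whose outputs, on an input $w\in\{0,1\}^m$, are the binary digits of a point $p(w)\in[0,1]^d$ and of a number $y(w)\in[0,1]$. Put
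\[
\low_\delta(X)=\min\{y(w): p(w)\in X^\delta\},
\]
where the minimum of the empty set is $1$.

Each $w$ is a possible state of the world. In it the uncertain quantities have the values $p(w)$, and the quantity of interest has the value $y(w)$. The circuit can encode arbitrary dependence between them.

\textbf{Theorem 1}

Let $C$ be a scenario circuit, let $k\ge1$ and let $\delta=2^{-k}$. In time polynomial in $|C|$ and $k$ one can construct a plain program that returns, on every box $X$, a number $\alpha$ with
\[
\low_{2\delta}(X)-\delta\ \le\ \alpha\ \le\ \low_{\delta}(X)+\delta .
\]
All its weights are $[1,1]$, and its only constants are $[0,1]$, $[1/2,1]$ and $[1,1]$.

\textbf{Proof:} See the Appendix.

\subsection{The construction}

The lower endpoint $t$ of the output atom climbs from $0$. Its low-order binary digits are read as a scenario $w$, so each scenario is visited again and again. The climb stops when the current scenario fits the box and $y(w)$ is at most about $t$. Two difficulties have to be overcome. The digits of $t$ are not monotone functions of $t$, and only $\wedge$ and $\vee$ are available for the computation.

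The second difficulty is removed by small recursive subprograms.

\textbf{Example 2:} Consider the rules
\[
z\leftarrow x,\quad z\stackrel{[.5,.5]}{\leftarrow}z,\quad z\stackrel{[.5,.5]}{\leftarrow}z',\quad z'\leftarrow z,\quad
v\leftarrow[.5,.5],\quad v\leftarrow q,\quad q\leftarrow z,v .
\]
At either endpoint they say that $1-z=(1-x)(1-z/2)^2$ and $q=z(1+q)/2$. The first equation is equivalent to $(z/2)^2=x(1-z/2)^2$, and the second to $q=z/(2-z)$. So the solution in $[0,1]$ is unique, and $q=\sqrt x$.

Repeated squaring, followed by repeated square roots, turns $\vee$ into an approximate maximum.

\textbf{Lemma 2}

For each of the operations $\min,\max,\oplus,\odot$ and each $j\ge1$, one can construct in time polynomial in $j$ a positive system with two inputs and dyadic constants that has the following properties. It has exactly one solution for every input in $[0,1]^2$, and one of its variables is always within $2^{-j}$ of the value of the operation.

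\textbf{Proof:} See the Appendix.

For the first difficulty, a non-monotone quantity $g$ is stored as a pair $c+\epsilon g$, $c-\epsilon g$. Here $c$ increases with $t$ and $\epsilon$ is tiny. Both members of the pair are monotone, and exchanging them negates $g$.

\textbf{Definition 6:} A \emph{signal circuit} is an acyclic circuit over the reals with inputs $t,x_1,\dots,x_n\in[0,1]$ and dyadic constants. Its gates are $g+g'$, $g/2$, $\min$, $\max$ and $-g$. The gate $-g$ is allowed only if no path leads from an input $x_i$ to $g$.

\textbf{Lemma 3}

Let a signal circuit compute $g(t,x)$ and let $j\ge1$. In time polynomial in $j$ and in the length of the circuit one can construct a power of two $a\le2^{-j}$ and an acyclic circuit that computes
\[
\clip\big(t+a\,g(t,x)\big)
\]
on $[0,1]^{1+n}$. The new circuit uses only $\min,\max,\oplus,\odot$, dyadic constants in $[0,1]$, and multiplication by such constants.

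\textbf{Proof:} See the Appendix.

\subsection{Truth degrees, probabilities and monotone functions}

\textbf{Theorem 2}

Let $f:[0,1]^d\to[0,1]$ be $\Lambda$-Lipschitz for the maximum norm, with $\Lambda\ge1$. Let $\delta=2^{-j}$ with $j\ge1$, and let a Boolean circuit $C$ compute $f$ within $\delta$ at the points whose coordinates are multiples of $\delta$. In time polynomial in $|C|$ and $j$ one can construct two plain programs that return, on every box $X$, numbers $\alpha$ and $\beta$ with
\[
|\alpha-\min\nolimits_Xf|\le4\Lambda\delta,\qquad |(1-\beta)-\max\nolimits_Xf|\le4\Lambda\delta .
\]
In particular, if $f$ is a formula built from $\wedge,\vee,\neg$ and rational constants, then error $2^{-k}$ is achieved in size polynomial in $k$ and in the length of the formula.

\textbf{Theorem 3}

Given propositional formulas $\psi_1,\dots,\psi_d,\chi$ and $k\ge1$, one can construct, in time polynomial in their length and in $k$, a plain program that returns $L_\chi(X)$ within $2^{-k}$ on every consistent box $X$.

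\textbf{Theorem 4}

Let $f:\{0,1\}^d\to\{0,1\}$ be monotone. Let $D$ be a Boolean circuit such that $f(x)=0$ if and only if $D(x,c)=1$ for some $c$. For $k\ge2$ there is a plain program, of size polynomial in $|D|$ and $k$, that returns $f(x)$ within $2^{-k}$ on the box $\prod_i[x_i,1]$, for every $x\in\{0,1\}^d$.

\textbf{Proof:} The three proofs are in the Appendix.

Theorem 3 does not conflict with the fact that probability is not truth-functional. Every rule of the program is truth-functional, but its auxiliary atoms do not stand for subformulas of $\chi$.

\textbf{Note:} 1. The error cannot be made zero. Whether a variable is positive in the least solution of a positive system depends only on which inputs are positive. But if two propositions each have probability in $[s,1]$, their conjunction has lower probability $\max(0,2s-1)$. This is zero for $s=1/4$ and positive for $s=3/4$.

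2. The two bounds are held by two atoms $q,q'$ with intervals $[\alpha,1]$ and $[\beta,1]$. One use of negation-as-failure, outside all cycles, merges them. In \cite{PRS}, $not\,[l,u]=[1-l,1-l]$, so $\neg\,not\ q=[\alpha,\alpha]$ and $\neg q'=[0,1-\beta]$. Read the system for $\max$ in Lemma 2 as rules with constants of the form $[c,c]$. It then acts on each endpoint separately, and turns these two intervals into an approximation of $[\alpha,\max(\alpha,1-\beta)]$. We do not know whether a plain program of polynomial size can hold both bounds in one atom.

3. Theorem 4 is close to a characterization. The returned value is monotone in $\bar x$. For rational data it is at most $1/2$ exactly when some $z$ satisfies $F(z,\bar x)\le z$ and $z_q\le1/2$. So a converse holds with NP replaced by the existential theory of the reals.

\section{Necessity of recursion and of the product t-norm:}

A \emph{monotone real circuit} is an acyclic circuit whose gates are arbitrary nondecreasing functions of at most two real arguments. We use the following result.

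\textbf{Pudl\'ak's theorem:} \cite{Pudlak} Let $r=\lfloor\frac18(v/\log v)^{2/3}\rfloor$. Suppose a monotone real circuit reads the edge indicators of a graph on $v$ vertices, outputs $1$ on cliques of size $r$, and outputs $0$ on complete $(r-1)$-partite graphs. Then its size is $2^{\Omega((v/\log v)^{1/3})}$.

For this $r$, let $\varphi_v$ be the formula with variables $x_{ab}$, one for each pair of vertices, and $y_{ia}$, for $1\le i\le r$ and each vertex $a$. It is the conjunction of the clauses
\[
\bigvee\nolimits_a y_{ia},\qquad \neg y_{ia}\vee\neg y_{ja}\ \ (i\ne j),\qquad \neg y_{ia}\vee\neg y_{jb}\vee x_{ab}\ \ (i\ne j,\ a\ne b).
\]
Its length is polynomial in $v$. Its variables serve as input atoms. There are two possible \emph{targets}. The first is the minimum over $X$ of $\neg\varphi_v$, read as a fuzzy formula with the product connectives. The second is $L_{\neg\varphi_v}(X)$, where the $\psi_i$ are the variables. By Theorems 2 and 3, programs of polynomial size approximate both.

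\textbf{Theorem 5}

Fix one of the two targets. Let $P$ be a plain program over a continuous t-norm $T$ and its dual, with arbitrary real weights. Call a value \emph{accurate} if it is within $0.3$ of the target on every box whose sides are $[0,0]$ or $[0,1]$. If the value returned by $P$ is accurate, then $|P|\ge2^{\Omega((v/\log v)^{1/3})}$ in each of these cases:

(a) $P$ is not recursive;

(b) $T$ is the G\"odel t-norm;

(c) $T$ is the {\L}ukasiewicz t-norm.

\noindent For every $T$ and every assumption set, the following also holds.

(d) If the lower endpoint of the output atom after $s\ge1$ iterations is accurate, then $s|P|\ge2^{\Omega((v/\log v)^{1/3})}$.

\textbf{Proof:} See the Appendix.

Case (c) needs the most work, because {\L}ukasiewicz programs can take exponentially many iterations. The proof speeds up the iteration while keeping every step monotone. The case concerns $\odot$ and $\oplus$ alone, and does not cover languages that also have $\min$ and $\max$.

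\textbf{Note:} The convergence criteria of \cite{PRS} that are based on gain require the iteration to be a contraction in the maximum norm. Suppose the modulus is $1-\epsilon$, the output atom is in the assumption set, and the returned value is within $1/4$ of the target. Then $\lceil3/\epsilon\rceil$ iterations give an accurate value, so $|P|/\epsilon\ge2^{v^{\Omega(1)}}$ by (d). A small accurate program therefore cannot have a gain that stays noticeably below one.

\section{Application:}

The application proposed in \cite{PRS} is decision support, where a rule base is written once and the data change from case to case. In Theorem 3 the intervals may change, but the ground program depends on the formulas. With variables, the formulas can become data as well.

Write $\psi_1,\dots,\psi_d,\chi$ and $k$ (in unary) as a binary string, and take its positions as the constants of the language. Give as facts, with value $[1,1]$, the first position, the last position, the successor relation, the positions holding $0$ and the positions holding $1$. Give the uncertain data as facts $x(i)\leftarrow X_i$ for $i\le d$.

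\textbf{Theorem 6}

There is one finite plain program with variables that has the following property. For all $\psi_1,\dots,\psi_d,\chi,k$ and every consistent box $X$, its grounding over the above facts returns $L_\chi(X)$ within $2^{-k}$.

\textbf{Proof:} See the Appendix.

Thus a fixed finite set of truth-functional rules, with a grounding of polynomial size, is complete for this form of probabilistic entailment up to any prescribed error. It is not proposed as a practical inference method. It can need exponentially many iterations, and the construction relies on exact arithmetic.

\section{Conclusion:}

The dependency problem limits how fast interval rules can reach the optimal bounds. With recursion and the product connectives, it does not prevent small programs from expressing each bound to exponential accuracy. This holds for fuzzy truth degrees and for probabilities, so plain UnASP supports both intended readings of an interval. The G\"odel and {\L}ukasiewicz versions of the same language do not have this property. Two questions remain open: whether one atom of a small plain program can hold both bounds, and which other continuous t-norms behave like the product.

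\section{Appendix:}

$\bullet$ \textbf{Proof of Lemma 1:} (i) For an expression $E$, let $E^-$ be its lower endpoint and $E^+$ one minus its upper endpoint. Then $(\neg E)^\pm=E^\mp$ and
\begin{align*}
(E\wedge G)^-&=E^-\wedge G^-, & (E\wedge G)^+&=E^+\vee G^+,\\
(E\vee G)^-&=E^-\vee G^-, & (E\vee G)^+&=E^+\wedge G^+ .
\end{align*}
So the supported models are the solutions of a positive system that satisfy $a^-+a^+\le1$ for every atom $a$.

The zero vector is the interpretation that gives every atom $[0,1]$. Its iterates are interpretations. By monotonicity and continuity they increase to the least solution, which is therefore a supported model $I$. The intervals of every supported model are contained in those of $I$. Hence $I$ is at least as wide as each of them, and no other one is at least as wide as $I$. So $I$ is the only answer set.

(ii) Since $c\wedge\frac12=c/2$ and $c\vee\frac12=(1+c)/2$, each dyadic constant can be built from $0$, $\frac12$ and $1$, with one operation per digit. Introduce a variable for each operation, input and constant, and use copies to make the two arguments of each operation distinct. This does not change the least values of the old variables.

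Translate $z=a\wedge b$ into $z\leftarrow a,b$, and $z=a\vee b$ into the two rules $z\leftarrow a$ and $z\leftarrow b$. Translate a copy $z=a$ into $z\leftarrow a$, and a constant $z=c$ into $z\leftarrow[c,1]$. For the input $l_i$ use $z\leftarrow x_i$ together with $z\leftarrow[0,1]$. For the input $1-u_i$ use $z\leftarrow\neg x_i$ together with $z\leftarrow[0,1]$. The upper endpoints of all these atoms stay at $1$ during the iteration, and the lower endpoints obey the given system. (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Lemma 2:} \emph{Maximum.} By Example 2, the system
\[
z=x\vee(z\wedge\tfrac12)\vee(z\wedge\tfrac12),\qquad q=z\wedge(\tfrac12\vee q)
\]
has a unique solution, and $q=\sqrt x$. Let $K=2^j$. Square each of the two inputs $j$ times, apply $\vee$, and take $j$ square roots. The result is $M=(x^K\vee y^K)^{1/K}$. With $\mu=\max(x,y)$ we have $\mu^K\le x^K\vee y^K\le2\mu^K$. Hence $\mu\le M\le2^{1/K}\mu\le\mu+1/K$.

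\emph{Bounded sum.} Let $\theta=2^{-2j-4}$ and consider
\[
s=(\theta\wedge x)\vee(\theta\wedge y),\qquad u=(1-\theta)\wedge(s\vee u),\qquad z=(1-\theta)\wedge\big(u\vee(z\wedge z)\big).
\]
The second equation is linear in $u$. Its only solution is $u=\sigma/(1+\sigma)$, where
\[
\sigma=(1-\theta)s/\theta=(1-\theta)(x+y-\theta xy).
\]
Thus $0\le\sigma\le2$ and $|\sigma-(x+y)|\le3\theta$.

In the third equation, the right side minus $z$ is convex in $z$, nonnegative at $0$ and negative at $1$. So there is exactly one solution, and $z\le1-\theta$. Since $u\vee z^2-z=(1-z)(\sigma-z)/(1+\sigma)$, the equation reads
\[
\frac{(1-z)(\sigma-z)}{1+\sigma}=\frac{\theta z}{1-\theta}.
\]
The right side lies in $[0,\theta]$. Therefore $z\le\min(1,\sigma)$ and $(\min(1,\sigma)-z)^2\le3\theta$. It follows that $|z-(x\oplus y)|\le3\theta+\sqrt{3\theta}\le2^{-j}$.

\emph{The other two operations.} Exchange $\wedge$ with $\vee$ and replace every constant $c$ by $1-c$. The map $z\mapsto1-z$ is a bijection between the solutions of the old system at $(1-x,1-y)$ and those of the new system at $(x,y)$. So uniqueness is preserved, $\max$ becomes $\min$, and $\oplus$ becomes $\odot$. (\textbf{Q.E.D})

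\medskip
$\bullet$ \textbf{Proof of Lemma 3:} Number the gates $1,\dots,S$ in topological order, with $S\ge1$ and the output last. All values in the circuit are bounded in absolute value by $\Lambda=2^S\Gamma$, where $\Gamma\ge1$ bounds the constants. Choose a power of two $\epsilon\le\min(2^{-j},1/(4\Lambda))$, and put $c=\frac14+\frac t2$.

Say that a node $g$ is \emph{represented at level} $\nu$ if the new circuit computes $c+2^{-\nu}\epsilon g$ and, when no input $x_i$ has a path to $g$, also $c-2^{-\nu}\epsilon g$. All these numbers lie in $[0,1]$. The inputs and the constants $\gamma$ are represented at level $0$, because
\[
c=\tfrac14\oplus\tfrac t2,\quad c\pm\epsilon t=\tfrac14\oplus(\tfrac12\pm\epsilon)t,\quad c\pm\epsilon\gamma=(\tfrac14\pm\epsilon\gamma)\oplus\tfrac t2,\quad c+\epsilon x_i=c\oplus\epsilon x_i .
\]
The average of $u$ and $u'$ is $\frac u2\oplus\frac{u'}2$. Averaging with $c$ raises the level of a representation by one.

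Suppose the arguments $g,g'$ of gate $\nu$ have been brought to level $\nu-1$. There are four cases.

1. Averaging their representations gives $g+g'$ at level $\nu$.

2. The representation of $g$ at level $\nu$ is a representation of $g/2$ at level $\nu-1$.

3. Applying $\max$ to the plus members and $\min$ to the minus members gives $\max(g,g')$ at level $\nu-1$. The gate $\min$ is treated dually.

4. Exchanging the two members gives $-g$ at level $\nu-1$. Both members exist, by Definition 6.

In each case gate $\nu$ can be represented at level $\nu$. After $O(S^2)$ operations we obtain $\rho=c+2^{-S}\epsilon g(t,x)$. Finally,
\[
(\rho\odot\tfrac34)\oplus(\rho\odot\tfrac34)=\clip(2\rho-\tfrac12)=\clip(t+a\,g(t,x)),\qquad a=2^{1-S}\epsilon .
\]
(\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Theorem 1:} Let $C$ have $m$ input bits. Put $\eta=\delta/4$ and $L=k+2+m$. For a scenario $w$ let
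\[
b(w)=(p_1(w),\dots,p_d(w),1-p_1(w),\dots,1-p_d(w)).
\]
Then $p(w)\in X^\epsilon$ if and only if $\bar x_i-b_i(w)\le\epsilon$ for all $i\le2d$.

\emph{Step 1: reading a scenario from $t$.} Put $h_0=\min(t,1-t)$ and $h_{j+1}=\min(2h_j,1-2h_j)$. Then $h(t):=h_L$ is the distance from $2^Lt$ to the nearest integer. Call $t$ \emph{good} if $h(t)\ge1/4$. Put $r_0=t$ and, for $1\le j\le L$,
\[
e_j=\clip\big(2^{L+2}(r_{j-1}-\tfrac12)\big),\qquad r_j=2r_{j-1}-e_j .
\]
If $t$ is good, the fractional part of $2^{j-1}t$ is at distance at least $2^{-L-2}$ from $\frac12$. By induction, $r_{j-1}$ is this fractional part and $e_j$ is the $j$th binary digit of $t$.

Let $w(t)$ consist of the last $m$ of $e_1,\dots,e_L$. Evaluate $C$ on them with $\min$, $\max$ and $1-(\cdot)$, and add up the output digits with their place values. This gives functions $B_i(t)$ and $Y(t)$, which equal $b_i(w(t))$ and $y(w(t))$ for good $t$. Define
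\[
g(t,\bar x)=\max\Big\{\eta\,(3-8h(t)),\ \ \max_{i\le2d}\big(\bar x_i-B_i(t)\big)-\delta-\eta,\ \ Y(t)-t-\eta\Big\}.
\]
A signal circuit of polynomial size computes $g$. It has two properties.

\textbf{Claim 1:} If $g(t,\bar x)<\eta$, then $t>\low_{2\delta}(X)-2\eta$.

The first term shows that $t$ is good. The second shows that $p(w(t))\in X^{\delta+2\eta}\subseteq X^{2\delta}$. The third gives $t>y(w(t))-2\eta$.

\textbf{Claim 2:} If $p(w)\in X^\delta$ and $y(w)\le1-\eta$, then some $t$ with $2^{-L-1}\le t\le y(w)+\eta$ has $g(t,\bar x)\le-\eta$.

The points of $[0,1]$ with $h(t)=\frac12$ and $w(t)=w$ form an arithmetic progression with difference $2^{m-L}=\eta$. One of them lies in $[y(w),y(w)+\eta]$, and it is at least $2^{-L-1}$. At this point each of the three terms is at most $-\eta$.

\emph{Step 2: the positive system.} Lemma 3 gives a number $a\le2^{-L-1}$ and a circuit of polynomial size $S'$ for
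\[
\Phi(t,\bar x)=\clip(t+a\,g(t,\bar x)).
\]
Multiplication by a constant is already an instance of $\wedge$. Replace every other gate by the system of Lemma 2, with error at most $2^{-S'-1}a\eta$. The exact gates are $2$-Lipschitz in the maximum norm. So the resulting function $\Psi$ satisfies
\[
|\Psi(t,\bar x)-\Phi(t,\bar x)|\le a\eta/2 .
\]
The required precision has polynomially many bits, so the size is polynomial.

Given $t$ and $\bar x$, the system for $\Psi$ has exactly one solution. This is its least solution, so $\Psi$ is nondecreasing. Now add the equation $t=\Psi(t,\bar x)$. The solutions of the enlarged system correspond to the fixed points of $\Psi(\cdot,\bar x)$. Hence, in the least solution, $t$ has the value $\alpha$ of the least such fixed point. Apply Lemma 1(ii), with $t$ as the output atom.

\emph{Step 3: the upper estimate.} If $\low_\delta(X)>1-\eta$, there is nothing to prove. Otherwise take a minimizing $w$ and the point $t$ of Claim 2. Since $t\ge a$, we have $\Phi(t,\bar x)\le t-a\eta$, and so $\Psi(t,\bar x)<t$. Therefore $\alpha\le t\le\low_\delta(X)+\eta$.

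\emph{Step 4: the lower estimate.} If $g(\alpha,\bar x)<\eta$, Claim 1 gives $\alpha>\low_{2\delta}(X)-\delta$. Otherwise
\[
\alpha=\Psi(\alpha,\bar x)\ge\min(1,\alpha+a\eta)-a\eta/2 .
\]
This forces $\alpha+a\eta>1$, and then $\alpha>1-\delta\ge\low_{2\delta}(X)-\delta$. (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Theorem 2:} Let the scenarios encode the grid points $p(w)$, and let $y(w)$ be the value computed by $C$, clipped to $[0,1]$. Some grid point lies within $\delta$ of a minimizer of $f$ on $X$, so
\[
\low_\delta(X)\le\min\nolimits_Xf+\Lambda\delta+\delta .
\]
Every point of $X^{2\delta}$ lies within $2\delta$ of $X$, so
\[
\low_{2\delta}(X)\ge\min\nolimits_Xf-2\Lambda\delta-\delta .
\]
Theorem 1 now gives error at most $2\Lambda\delta+2\delta\le4\Lambda\delta$. For the maximum, use $1-f$.

A formula has a Lipschitz constant bounded by its length, since all partial derivatives of the connectives are at most $1$ in absolute value. It can be evaluated exactly at rational points in polynomial time. This gives the last statement. (\textbf{Q.E.D})

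\medskip
$\bullet$ \textbf{Proof of Theorem 3:} Put $H=2d\,(2d+1)!$. Let $\delta$ be the largest power of two not exceeding $2^{-k}/(2H+2)$, and let $\epsilon$ be the largest power of two not exceeding $\delta/(d+1)$. A scenario is a list of $d+2$ truth assignments, with nonnegative weights that are multiples of $\epsilon$ and sum to $1$. Strings that do not encode such a list are read as one fixed list. Let $p_i(w)$ and $y(w)$ be the probabilities of $\psi_i$ and $\chi$ under this distribution. A circuit of polynomial size computes them.

Let $X$ be consistent. By Carath\'eodory's theorem in $\mathbb{R}^{d+1}$, the value $L_\chi(X)$ is attained by a distribution on at most $d+2$ assignments (compare \cite{GKP}). Round $d+1$ of its weights down to multiples of $\epsilon$, and give the remainder to the last one. Every probability changes by at most $\delta$. Hence $\low_\delta(X)\le L_\chi(X)+\delta$.

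By linear programming duality, $L_\chi(X)$ is the maximum of $\lambda+\sum_i(\mu_il_i-\nu_iu_i)$ subject to $\mu,\nu\ge0$ and
\[
\lambda+\sum\nolimits_i(\mu_i-\nu_i)\psi_i(\tau)\le\chi(\tau)\quad\text{for every truth assignment }\tau .
\]
This polyhedron contains no line, so the maximum is attained at a vertex. All coefficients of the constraints are $0$ or $\pm1$. By Cramer's rule each coordinate of the vertex is at most $(2d+1)!$ in absolute value.

Average the constraints at this vertex over a scenario with $p(w)\in X^{2\delta}$. This gives
\[
y(w)\ge L_\chi(X)-2\delta\sum\nolimits_i(\mu_i+\nu_i)\ge L_\chi(X)-2H\delta .
\]
So $\low_{2\delta}(X)\ge L_\chi(X)-2H\delta$. By Theorem 1 the error is at most $(2H+2)\delta\le2^{-k}$. (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Theorem 4:} Take scenarios $w=(z,c)$ with $z\in\{0,1\}^d$, $p(w)=z$ and $y(w)=1-D(z,c)$. For $X=\prod_i[x_i,1]$ and $\epsilon<1$, the condition $z\in X^\epsilon$ means $z\ge x$. Since $f$ is monotone, some $z\ge x$ has $f(z)=0$ exactly when $f(x)=0$. So $\low_\delta(X)=\low_{2\delta}(X)=f(x)$ for $\delta=2^{-k}$, and Theorem 1 applies. (\textbf{Q.E.D})

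\medskip
$\bullet$ \textbf{Proof of Theorem 5:} For a graph $G$, let $X_G$ give $[0,0]$ to $x_{ab}$ when $ab$ is not an edge, and $[0,1]$ to every other variable. If $G$ has an $r$-clique, a Boolean point of $X_G$ satisfies $\varphi_v$, and both targets are $0$.

If $G$ has no $r$-clique, every Boolean point of $X_G$ falsifies some clause. The probabilistic target is then $1$. For the fuzzy target, take any point of $X_G$ and round its coordinates independently at random, keeping their expectations. The variables of a clause are distinct, so the fuzzy value of the clause is the probability that it becomes true. The failure probabilities sum to at least $1$. Hence the product of the clause values is at most $\exp(-1)$, and the target exceeds $0.63$.

An accurate value is therefore at most $0.3$ in the first case and more than $0.33$ in the second. The only coordinates of $\bar x$ that depend on $G$ are the indicators of the non-edges. Suppose a monotone real circuit computes an accurate value from them. Replace each gate $\gamma(s,s')$ by $-\gamma(-s,-s')$, feed in the edge indicators minus one, and add a threshold gate. The result is a monotone real circuit that detects $r$-cliques, so Pudl\'ak's theorem applies. It remains to find such a circuit of size polynomial in $|P|$, or in $s|P|$ for (d). We use the positive system of Lemma 1(i).

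(a), (d) Without recursion, the system is itself a monotone real circuit. In general, $s$ iterations unroll into such a circuit of size $O(s|P|)$.

For (b) and (c), introduce a variable for each operation, constant and input. There are then $N=O(|P|)$ variables. Each is either a \emph{leaf}, equal to a constant or an input, or a \emph{gate} with two variables as arguments. Write the system as $z=F(z)$, with least solution $z^*$.

(b) Let $z^s=F^s(0)$. For each $\lambda>0$, the set $\{i:z^{s+1}_i\ge\lambda\}$ is determined by the set $\{i:z^s_i\ge\lambda\}$, and these sets increase with $s$. So they are stationary after $N$ steps, and $z^N=z^*$.

(c) A gate $i$ with arguments $a,b$ has $F_i(z)=\clip(z_a+z_b-\kappa_i)$, where $\kappa_i\in\{0,1\}$. A \emph{cycle} is a sequence of gates $i_0,i_1,\dots,i_n=i_0$, with $1\le n\le N$, in which $i_{h-1}$ is an argument of $i_h$. Let $o_h$ be the other argument of $i_h$, and put $\Delta_h=z_{o_h}-\kappa_{i_h}$. The cycle is \emph{rising at $z$} if
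\[
\Delta_h+\dots+\Delta_n>0\qquad\text{for all }1\le h\le n .
\]
If the total $\Delta_1+\dots+\Delta_n$ is positive, then some rotation of the cycle is rising. It suffices to let the rotation end at the first position where the prefix sum is largest.

Define $R(z)_i=1$ if a cycle that is rising at $z$ ends at $i$, and $R(z)_i=F_i(z)$ otherwise. The map $R$ is nondecreasing and $R\ge F$.

\textbf{Claim 3:} If $z\le z^*$, then $R(z)\le z^*$.

Suppose a cycle is rising at $z$ but $z^*_{i_n}<1$. Let $h$ be the last index with $z^*_{i_h}=1$, or $h=0$ if there is none. For $j>h$ we have $z^*_{i_j}<1$, and so $z^*_{i_j}\ge z^*_{i_{j-1}}+\Delta_j$. Summation gives $z^*_{i_n}>z^*_{i_h}$. This is impossible, because $z^*_{i_h}$ equals $1$ or $z^*_{i_n}$.

\textbf{Claim 4:} A monotone real circuit of size $O(N^3)$ computes $R$.

Fix $i$. Let $\vartheta(s)=s$ for $s>0$ and $\vartheta(s)=-2$ otherwise. Put $W_0(i)=0$, $W_0(j)=-2$ for $j\ne i$, and
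\[
W_{h+1}(a)=\max_j\ \vartheta\big(W_h(j)+z_o-\kappa_j\big).
\]
Here $j$ ranges over the gates with argument $a$, $o$ is the other argument of $j$, and an empty maximum is $-2$. By induction, for $h\ge1$, $W_h(a)$ is the largest total of a walk of length $h$ from $a$ to $i$ with all suffix sums positive, and it is $-2$ if there is no such walk. A rising cycle ends at $i$ exactly when $W_h(i)>0$ for some $1\le h\le N$. This test takes $O(N^2)$ nondecreasing gates for each $i$.

\textbf{Claim 5:} The sequence $z^s=R^s(0)$ reaches $z^*$ within $O(N^2)$ steps.

The sequence is nondecreasing, and by Claim 3 it stays below $z^*$. The \emph{type} of a variable records whether its value is $0$, lies in $(0,1)$, or is $1$. There are at most $2N$ changes of type in all. So for some $s$ with $1\le s=O(N^2)$, all types are constant from time $s$ to time $s+N+2$.

Suppose $z^{s+N+1}\ne z^{s+N}$. Consider a variable $j$ that increases from time $u-1$ to time $u$, where $s<u\le s+N+1$. Its values at these times lie in $(0,1)$, so $z^u_j=F_j(z^{u-1})$ and $z^{u-1}_j=F_j(z^{u-2})$. Hence $j$ is a gate, no clipping occurs in it, and one of its arguments increases from time $u-2$ to time $u-1$.

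Going backwards, we obtain gates $j_{s+1},\dots,j_{s+N+1}$ such that $j_u$ increases at time $u$ and $j_{u-1}$ is an argument of $j_u$. Two of them coincide, say $j_u=j_{u+n}=j$. Adding the unclipped equations along this cycle gives
\[
0<z^{u+n}_j-z^u_j=\sum_{h=1}^n\big(z^{u+h-1}_{o_h}-\kappa_{j_{u+h}}\big).
\]
So the cycle has a positive total at $z^{s+N+1}$, and one of its rotations is rising there. One of its gates then has value $1$ at time $s+N+2$. This is a change of type, which is a contradiction.

Hence $z=z^{s+N}$ satisfies $z=R(z)\ge F(z)$. So $z\ge z^*$, and therefore $z=z^*$.

By Claims 4 and 5, a monotone real circuit of size $O(N^5)$ computes $z^*$. This proves (c). (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Theorem 6:} We use the following theorem \cite{Papa,DEGV}. Datalog expresses every polynomial-time query, provided the first element, the last element, the successor relation and the complements of the input relations are given. A Datalog program is a plain program. In its answer set the derivable atoms have lower endpoint $1$, and the other atoms have lower endpoint $0$.

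The positive system behind Theorem 3 is computed from the string in polynomial time. Put it in the form used in Lemma 1(ii), writing a copy as a conjunction with $1$. Name its variables by tuples of positions, of a fixed length. A fixed Datalog program then defines the following relations.

1. $\mathit{conj}(g,a,b)$ and $\mathit{disj}(g,a,b)$ describe the equations $g=a\wedge b$ and $g=a\vee b$.

2. $\mathit{half}(g)$ and $\mathit{one}(g)$ describe the constants $\frac12$ and $1$.

3. $\mathit{lo}(g,i)$ and $\mathit{up}(g,i)$ describe the inputs $l_i$ and $1-u_i$.

4. $\mathit{out}(g)$ marks the output variable.

\noindent Add the rules
\begin{align*}
\mathit{val}(g)&\leftarrow \mathit{conj}(g,a,b),\mathit{val}(a),\mathit{val}(b), & \mathit{val}(g)&\leftarrow \mathit{half}(g),[\tfrac12,1],\\
\mathit{val}(g)&\leftarrow \mathit{disj}(g,a,b),\mathit{val}(a), & \mathit{val}(g)&\leftarrow \mathit{one}(g),\\
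\mathit{val}(g)&\leftarrow \mathit{disj}(g,a,b),\mathit{val}(b), & \mathit{val}(g)&\leftarrow \mathit{lo}(g,i),x(i),\\
q&\leftarrow \mathit{out}(g),\mathit{val}(g), & \mathit{val}(g)&\leftarrow \mathit{up}(g,i),\neg x(i).
\end{align*}
The Datalog atoms do not depend on $\mathit{val}$. A ground instance whose first body atom is not derivable has lower endpoint $0$, which is neutral for $\vee$. The remaining instances impose exactly the equations of the positive system on the lower endpoints of the atoms $\mathit{val}(g)$. By Lemma 1(i) these endpoints form its least solution, and Theorem 3 completes the proof. (\textbf{Q.E.D})

\end{document}
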